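# The number of variables needed to expose all faces of a cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear image of a facially exposed cone can have non-exposed faces, a defect that Wang and Wolkowicz measure by the singularity degree of a face. We ask how many dimensions must be projected away to obtain a given cone from a facially exposed one. Projecting along $k$ directions produces singularity degree at most $2k+1$, and this bound is attained. Our main result is that the cost can be far larger than the singularity degree predicts. We construct $n$-dimensional linear images of the semidefinite cone such that every closed facially exposed cone mapping onto them has dimension at least $n^2/96$. No smoothness of the lift is assumed, and the quadratic order is best possible for semialgebraic cones. A related argument shows that, in two or more variables, no semidefinite representation of the cone of sums of squares has fewer variables than the Gram matrix representation, whatever the size of its matrices.

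**Contents**

1. Introduction
2. Background: faces, lifts and typical points
3. Singularity degree and the dimension of a lift
4. Regularity along families of parallel flats
5. Bounding facially exposed lifts from below
6. Bounding nice lifts of sums of squares
7. Conclusion

## 1 Introduction

Let $\mathcal K$ be a convex cone in a Euclidean space $\mathbb E$, and let $\mathcal M:\mathbb E\to\mathbb F$ be linear. The conic optimization problem

$$(P)\qquad \max\{\langle C,X\rangle:\ \mathcal M(X)=b,\ X\in\mathcal K\}$$

is feasible exactly when $b$ lies in $\mathcal C=\mathcal M(\mathcal K)$. Polyhedral, second-order and semidefinite cones are facially exposed, but the image $\mathcal C$ need not be. Drusvyatskiy, Pataki and Wolkowicz [4] showed that this is what makes facial reduction take more than one step. Wang and Wolkowicz extended the connection to any number of steps.

**Theorem 1.1** ([18, Corollary 3.8]). *For $b\in\mathcal C$, the singularity degree of the constraint system of $(P)$ equals the singularity degree of the smallest face of $\mathcal C$ containing $b$.*

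Thus the number of steps is a property of the image. This suggests starting from the image and asking the converse question.

> *Given a cone $\mathcal C$, how large must a facially exposed cone be if it maps linearly onto $\mathcal C$?*

The singularity degree gives a first answer. A face of singularity degree $s$ forces at least $(s-1)/2$ extra dimensions, and this is sharp (Theorem 3.2 and Proposition 3.4). That bound is at most linear in $n=\dim\mathcal C$.

Our main result, Theorem 5.4, is that $n^2/96$ dimensions can be necessary. It holds for all closed facially exposed cones, and its proof uses only faces of singularity degree at most two. Together with an elementary upper bound, it shows that the worst case for semialgebraic cones is $\Theta(n^2)$. For nice semialgebraic lifts, Theorem 6.1 gives the exact answer for sums of squares. We know of no earlier superlinear lower bound for either class of lifts.

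## 2 Background: faces, lifts and typical points

### 2.1 Notation

All spaces are finite dimensional and Euclidean. Cones are convex and contain $0$, and faces are nonempty. We write $\mathcal K^*$ for the dual cone and $\operatorname{face}(x,\mathcal K)$ for the smallest face containing $x$.

A face of a convex set is *exposed* if it is the zero set of an affine function that is nonnegative on the set. The set is *facially exposed* if all its faces are exposed. Equivalently, each of its points lies in the relative interior of an exposed face [13, Theorem 18.2].

The *singularity degree* $\operatorname{sd}(F,\mathcal C)$ of a face $F$ is the least $s$ for which there is a chain $\mathcal C=F_0\supset\dots\supset F_s=F$ with each $F_{i+1}$ an exposed face of $F_i$ [18, Definition 3.3].

A closed cone $\mathcal K$ is *nice* if $F^*=\mathcal K^*+F^\perp$ for every face $F$. Nice cones are facially exposed [12], and the converse fails [14]. Spectrahedral cones, and more generally hyperbolicity cones, are nice [9, 10]. Standard facts on semialgebraic sets can be found in [3].

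### 2.2 Lifts

A *lift* of $\mathcal C$ is a cone $\mathcal K$ together with a linear map $\mathcal M$ such that $\mathcal M(\mathcal K)=\mathcal C$. We always take $\mathbb E=\operatorname{span}\mathcal K$. The number of *extra variables* is
$$\dim\ker\mathcal M=\dim\mathcal K-\dim\mathcal C.$$
For a face $F$ of $\mathcal C$, the set $\hat F=\mathcal K\cap\mathcal M^{-1}(F)$ is a face of $\mathcal K$, and $\mathcal M(\hat F)=F$.

Lifts to slices of a prescribed cone were studied by Gouveia, Parrilo and Thomas [6]. Fawzi [5] and Averkov [1] bound the size of the matrices in a semidefinite lift, and Saunderson [15] bounds the length of chains of faces. In particular, Averkov proves that the Gram matrix of a sum of squares has optimal size. Such results do not bound the number of extra variables, because a matrix inequality in few variables can be arbitrarily large.

Non-exposed faces obstruct the exactness of Lasserre relaxations [11]. The idea of differentiating a section of a semialgebraic lift at a general point comes from Scheiderer [16]. Arbitrary closed lifts need not have differentiable sections, and Section 4 supplies a substitute.

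### 2.3 Typical points

A property holds at a *typical* point if it holds outside a meager set. We use three facts.

**(B1)** Projections of Borel sets have the Baire property. A map with the Baire property into a separable metric space becomes continuous when restricted to a suitable dense $G_\delta$ set [8, Theorems 21.6 and 8.38].

**(B2)** A subset of a product of Euclidean spaces that has the Baire property is comeager if and only if its typical section is comeager [8, Theorem 8.41]. In particular, surjective linear maps pull comeager sets back to comeager sets.

**(B3)** Let $a$ be an arbitrary map from a comeager subset $Y^*$ of an open set into a Euclidean space. For typical $y\in Y^*$ and every direction $\eta$, there are points $y_j=y+t_j\eta_j\in Y^*$ with $t_j\downarrow0$, $\eta_j\to\eta$ and $a(y_j)\to a(y)$.

Fact (B3) goes back to Blumberg [2]. To prove it, let $B$ run through a countable base of the target. The points of $a^{-1}(B)$ that are not interior to its closure form a nowhere dense set. Discard all these sets.

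## 3 Singularity degree and the dimension of a lift

We begin with the simplest cone of large singularity degree.

**Example 3.1.** Let $\mathcal L_s\subset\mathbb R^s$ consist of $0$ and all vectors whose first nonzero coordinate is positive. Its closure is the half-space $x_1\ge0$, so its only proper exposed face is a copy of $\mathcal L_{s-1}$. Hence $\operatorname{sd}(\{0\},\mathcal L_s)=s$.

### 3.1 A sharp linear bound

For the semidefinite cone, bounds like the second one below go back to Sturm [17].

**Theorem 3.2.** *Let $\mathcal K$ be a lift of $\mathcal C$ with $k$ extra variables, and let $F$ be a face of $\mathcal C$.*

1. *If $\mathcal K$ is facially exposed, then $\operatorname{sd}(F,\mathcal C)\le 2k+1$.*
2. *If $\mathcal K$ is nice, then $\operatorname{sd}(F,\mathcal C)\le k+1$.*

*Proof.* Put $F_0=\mathcal C$, and let $F_{i+1}$ be the smallest exposed face of $F_i$ containing $F$. The chain decreases strictly until it reaches $F_s=F$, and $s\ge\operatorname{sd}(F,\mathcal C)$. Put $L_i=\ker\mathcal M\cap\operatorname{span}\hat F_i$. A functional vanishing on $L_i$ factors through $\mathcal M$ on $\operatorname{span}\hat F_i$. Let $i+2\le s$.

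1. Suppose $L_{i+2}=L_i$. A functional exposing $\hat F_{i+2}$ then descends to one exposing $F_{i+2}$ in $F_i$. This contradicts the choice of $F_{i+1}$. Hence $\lfloor s/2\rfloor\le k$.

2. Let $v$ expose $F_{i+2}$ in $F_{i+1}$. By niceness, some $\phi\in\mathcal K^*$ agrees with $\mathcal M^*v$ on $\hat F_{i+1}$, so it vanishes on $L_{i+1}$. If $L_{i+1}=L_i$, then $\phi$ descends to an element of $F_i^*$ that agrees with $v$ on $F_{i+1}$. Adding a functional that exposes $F_{i+1}$ in $F_i$ gives the same contradiction. Hence $s-1\le k$. ∎

The next lemma turns non-closed examples into closed ones.

**Lemma 3.3.** *Let $U\subset\mathbb R^N$ be a nonempty, facially exposed, semialgebraic convex set. There is a closed facially exposed cone*
$$\mathcal K\subset\{(\tau,z,t):\ \tau,t\ge0,\ \tau t\ge|z|^2\}$$
*whose projection to $(\tau,z)$ is the cone generated by $\{1\}\times U$.*

*Proof.* Semialgebraic sets are $\sigma$-compact. Write $U$ as an increasing union of nonempty compact convex sets $U_j$, and its complement as an increasing union of compact sets $A_j$. Choose $c_j>0$ with $c_j\operatorname{dist}(\cdot,U_j)\ge j$ on $A_j$, and put
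$$g=\sup_j c_j\operatorname{dist}(\cdot,U_j),\qquad f=g+|\cdot|^2 .$$
Then $g$ is closed and convex with domain $U$. At $z\in U_j$ it equals the maximum of its first $j$ terms, which is a finite convex minorant of $g$. So $g$ has a subgradient at $z$. Hence there is an affine function $\ell_z$ with $\ell_z(z)=f(z)$ and $f\ge\ell_z+|\cdot-z|^2$.

Let $\mathcal K$ be generated by $\{1\}\times\operatorname{epi}f$ and $(0,0,1)$. It is closed because $f\ge|\cdot|^2$. The origin is exposed by $\tau+t$, and the ray through $(0,0,1)$ by $\tau$. The ray through $(1,z,f(z))$ is exposed by the homogenization of $t-\ell_z$.

Finally, let $t>f(z)$, with $z$ in the relative interior of the face $F$ of $U$. By [13, Lemma 7.3], $(1,z,t)$ lies in the relative interior of the face of $\mathcal K$ above $F$. That face is exposed because $F$ is. ∎

**Proposition 3.4.** *For every $k$, the bound $2k+1$ is attained with $\mathcal K$ and $\mathcal C$ closed.*

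*Proof.* Let $s=2k+1$. For $1\le j\le s$, let $U_j\subset\mathbb R^s\times\mathbb R^k$ be given by
$$x_1=\dots=x_{j-1}=0,\quad x_j>0,\qquad y_i=0\ \ (2i<j),\qquad y_i>\max\{0,-x_{2i+1}\}\ \ (2i\ge j).$$
Each $U_j$ is relatively open and convex, and its closure contains $0$ and all later $U_{j'}$. So $U=\{0\}\cup U_1\cup\dots\cup U_s$ is convex. Put $G_j=\{0\}\cup\bigcup_{j'>j}U_{j'}$. The functionals $x_1$, $y_i$ and $y_i+x_{2i+1}$ expose $G_1$, $G_{2i}$ and $G_{2i+1}$, respectively. Since $U_{j+1}$ lies in the relative interior of $G_j$, the set $U$ is facially exposed.

Take $\mathcal K$ from Lemma 3.3, and obtain $\mathcal C$ by deleting the $k$ coordinates $y$. The kernel meets $\mathcal K$ only in $0$, so $\mathcal C$ is closed. The map $(\tau,x,t)\mapsto x$ sends $\mathcal C$ onto $\mathcal L_s$. The face $\{x=0\}$ of $\mathcal C$ spans the $(\tau,t)$-plane, so every functional vanishing on it depends on $x$ alone. By Example 3.1, this face has singularity degree $s$. ∎

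### 3.2 A quadratic ceiling

The familiar lifting $x\mapsto xx^T$ shows how far a lower bound can go.

**Proposition 3.5.** *A closed pointed semialgebraic cone $\mathcal C\subset\mathbb R^n$ has a closed facially exposed lift of dimension at most $\binom{n+1}2+1$.*

*Proof.* Assume $\mathcal C\neq\{0\}$, choose $e$ positive on $\mathcal C\setminus\{0\}$, and let
$$U=\{X\succeq0:\ e^TXe=1,\ Xe\in\mathcal C,\ \operatorname{range}X\subset\operatorname{span}\operatorname{face}(Xe,\mathcal C)\}.$$
This set is semialgebraic and convex. It contains $xx^T$ whenever $x\in\mathcal C$ and $e^Tx=1$.

Let $X\in U$ have range $L$. The matrices of $U$ with range in $L$ form an exposed face. This face contains every symmetric $Y$ near $X$ with range in $L$ and $e^TYe=1$, so $X$ is in its relative interior. Thus $U$ is facially exposed. Apply Lemma 3.3 in the hyperplane $e^TXe=1$, and compose with $X\mapsto Xe$. ∎

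## 4 Regularity along families of parallel flats

Throughout this section, $\sigma:\mathbb X\to\mathbb E$ is a Borel map between Euclidean spaces. For a subspace $W\subset\mathbb X$, a *$W$-flat* is a coset $y\in\mathbb X/W$. We identify subspaces of $\mathbb E$ with their orthogonal projectors.

We show that the spans of $\sigma$ along sufficiently many families of flats vary smoothly, even when $\sigma$ does not.

### 4.1 Local spans

**Lemma 4.1.** *Fix $W$. Every nonempty open subset of $\mathbb X$ contains a ball $O$ with a map $S_W$ from $O$ to a Grassmannian of $\mathbb E$, constant on $W$-flats and having the Baire property, such that a typical flat $y$ meeting $O$ satisfies*

$$\begin{gathered}\sigma(x)\in S_W(y)\ \text{ for typical }x\in y\cap O,\\ \text{and, for each subspace }S'\subsetneq S_W(y),\quad \sigma(x)\notin S'\ \text{ for typical }x\in y\cap O.\end{gathered}\tag{4.1}$$

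*Proof.* Let $D$ be a dense $G_\delta$ set with $\sigma|_D$ continuous, and put $S^O(y)=\operatorname{span}\sigma(D\cap O\cap y)$. For each $s$, consider the flats on which some $s$ of these vectors span a member of a given open set of $s$-dimensional subspaces. They form a projection of a Borel set. So $S^O$ has the Baire property.

Choose a ball $O$ in the given open set and an integer $s$, with $s$ as small as possible, such that $\dim S^O(y)=s$ for a nonmeager set of flats meeting $O$. This set is comeager in some open set of flats. Shrink $O$ so that it meets only flats of that open set.

By minimality, for every ball $O'\subset O$, the space $S^{O'}(y)$ has dimension $s$ and equals $S^O(y)$ for a typical flat meeting $O'$. Apply this to a countable base of balls. For typical $y$, the set $D\cap y$ is comeager in $y$, and $\sigma$ maps every nonempty relatively open subset of $D\cap O\cap y$ to a spanning set of $S^O(y)$. The preimage of a proper subspace is therefore closed and nowhere dense in $D\cap O\cap y$. Take $S_W=S^O$. ∎

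We call $O$ a *chart* for $W$. Smaller balls are also charts, and by (4.1) the maps on two charts agree at typical points of their overlap. So $S_W$ is defined at typical points of $\mathbb X$, and typically $\sigma(x)\in S_W(x)$. With $p=\dim\mathbb E$, (4.1) and (B2) give
$$S_W(x)=\operatorname{span}\{\sigma(x+w_1),\dots,\sigma(x+w_p)\}\tag{4.2}$$
for typical $(x,w)\in O\times W^p$ with all $x+w_l\in O$.

We call a map *smooth* on a ball if it agrees at typical points with a $C^\infty$ map, and we then replace it by that map. By continuity, a smooth $S_W$ is still constant on flats.

### 4.2 Smoothness of the spans

The next proof follows the scheme of Járai's regularity theory for functional equations [7]. We obtain continuity first, then a Lipschitz bound, and then smoothness.

**Proposition 4.2.** *Let $\Lambda_1,\Lambda_2$ be nonempty finite sets of subspaces with $W_1+W_2=\mathbb X$ for all $W_1\in\Lambda_1$ and $W_2\in\Lambda_2$. Let $O$ be a chart for all of them. Suppose that, for typical $x\in O$,*
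$$T(x):=\bigcap_{W\in\Lambda_1}S_W(x)=\bigcap_{W\in\Lambda_2}S_W(x),$$
*and that this space has a fixed dimension. Then $O$ contains a ball on which $T$ and all these $S_W$ are smooth.*

*Proof.* **Step 1: a functional equation.** Typically $\sigma(x+w)\in T(x+w)\subset S_W(x)$ for $w\in W$. So (4.2) gives $S_W(x)=\sum_lT(x+w_l)$. For $a=1,2$ we obtain, for typical $(x,w)$ with all points in $O$,
$$T(x)=\bigcap_{W\in\Lambda_a}\sum_{l=1}^pT(x+w_{W,l})=H_a\big((T(x+w_{W,l}))_{W,l}\big),\qquad w_{W,l}\in W.\tag{4.3}$$

Here $H_a$ can be taken to be smooth on an open set of tuples of symmetric matrices containing the typical argument. Indeed, if a sum or an intersection of subspaces has dimension $s$, then it is the spectral subspace for the $s$ largest eigenvalues of the sum of the projectors. These eigenvalues are separated from the others, and the spectral projector is smooth while the gap persists.

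Substituting the case $a=2$ into the case $a=1$ gives
$$T(x)=H\big(T(x+\pi_1t),\dots,T(x+\pi_Lt)\big).\tag{4.4}$$
The vector $t$ collects all the vectors $w$. Each linear map $\pi_\lambda$ adds a vector from some $W_1\in\Lambda_1$ to a vector from some $W_2\in\Lambda_2$, so it is surjective.

Call the points $x+\pi_\lambda t$ the *leaves*. Call $(x,t)$ *admissible* if all points used lie in $O$ and the argument in (4.4) lies in the domain of $H$. We use the same word for (4.3).

**Step 2: continuity.** Let $D$ be comeager with $T|_D$ continuous. Fix an admissible $(x_0,t_0)$ with leaves in $D$. On a small product of balls $O_0\times O_1$ around it, every pair with leaves in $D$ is admissible. Let $D'$ be the comeager set of $x\in O_0$ for which (4.4) holds for typical $t\in O_1$.

Suppose $x_j\in D'$ and $x_j\to x_*\in O_0$. Since the $\pi_\lambda$ are surjective, we can choose one $t\in O_1$ such that (4.4) holds at every $(x_j,t)$, and the leaves of all $(x_j,t)$ and of $(x_*,t)$ lie in $D$. Then $T(x_j)$ converges. Hence $T|_{D'}$ extends continuously to $O_0$.

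Replace $O$ by $O_0$ and $T$ by this extension. Admissibility is now an open condition, and (4.3) and (4.4) hold, in the form involving $H_a$ and $H$, at all admissible points. Let $G\subset O$ be the open dense set of $x$ for which some $(x,t)$ is admissible.

**Step 3: a Lipschitz bound.** Fix a ball $B$ with $\bar B\subset G$, and put
$$\Delta_hT(x)=T(x+h)-T(x),\qquad \omega(h)=\max_{\bar B}\|\Delta_hT\|.$$
Let $R\subset O$ be the open set of points that have a neighborhood on which $\|\Delta_hT\|\le C\omega(h)$, for some $C$ and all small $h$. It contains $B$. We claim that $R$ is dense in $O$.

Let $R'$ be the interior of the closure of $R$ in $O$. Suppose that $x\in O$ and that, for one value of $a$, all flats $x+W$ with $W\in\Lambda_a$ meet $R'$. The same then holds for all $x'$ near $x$. For typical such $x'$ there is an admissible $(x',w)$ in (4.3) with all $x'+w_{W,l}\in R$. Since $H_a$ is locally Lipschitz, $x'\in R$. Hence $x\in R'$.

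If $R'\ne O$, then some open ball in $R'$ has a boundary point $x\in O\setminus R'$. By the preceding paragraph, there are $W_1\in\Lambda_1$ and $W_2\in\Lambda_2$ whose flats through $x$ miss the ball. Both are then tangent to it, contradicting $W_1+W_2=\mathbb X$. This proves the claim.

Now suppose $\omega(h_j)/|h_j|\to\infty$ for some $h_j\to0$, with the maxima attained at $x_j\to x_*\in\bar B$. Choose an admissible $(x_*,t_*)$ with leaves in $R$. Let $A_\lambda$ be the partial derivatives of $H$ at the corresponding argument. For $(x,t)$ close enough to $(x_*,t_*)$ and small $h$,
$$\Big\|\Delta_hT(x)-\sum_\lambda A_\lambda\,\Delta_hT(x+\pi_\lambda t)\Big\|\le\tfrac12\omega(h).$$
Average this against a smooth probability density $\chi(t)$ supported near $t_*$. The function $\int T(x+\pi_\lambda t)\chi(t)\,dt$ is smooth in $x$, because $\pi_\lambda$ is surjective. Therefore $\omega(h_j)\le C'|h_j|+\frac12\omega(h_j)$, a contradiction. So $T$ is locally Lipschitz on $G$.

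**Step 4: smoothness.** Suppose that $T$ has locally bounded weak derivatives up to order $j\ge1$ on $G$. Given $x_*\in G$, choose an admissible $(x_*,t_*)$ with leaves in $G$. Averaging (4.4) and differentiating gives, near $x_*$,
$$\partial T(x)=\sum_\lambda\int\chi(t)\,A_\lambda(x,t)\,\partial T(x+\pi_\lambda t)\,dt,$$
where the $A_\lambda(x,t)$ have bounded weak derivatives up to order $j$.

In the $\lambda$-th integral, replace $t$ by $t-\rho_\lambda(x-x_*)$, where $\rho_\lambda$ is a right inverse of $\pi_\lambda$. The last factor then no longer depends on $x$. So $\partial T$ also has locally bounded weak derivatives up to order $j$. By induction, $T$ is smooth on $G$.

Finally, fix a typical small $w$ in the identity $S_W(x)=\sum_lT(x+w_l)$. The spectral description in Step 1 shows that $S_W$ is smooth on a smaller ball. Do this for each $W$ in turn. ∎

**Corollary 4.3.** *Let $\mathcal W_1,\mathcal W_2,\dots$ be nonempty countable families of subspaces, such that any two subspaces from different families span $\mathbb X$. For typical $x_0$ there is an index $i_0$ with the following property. For every finite $\Lambda\subset\bigcup_{i\ge i_0}\mathcal W_i$, the maps $S_W$, $W\in\Lambda$, are smooth on a common chart containing $x_0$, and there is a smooth map $\tilde\sigma$ on this chart with*
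$$\tilde\sigma(x_0)=\sigma(x_0),\qquad \tilde\sigma(x)\in S_W(x)\quad(W\in\Lambda).$$

*Proof.* Consider a pair $(\Lambda_1,\Lambda_2)$ of finite sets drawn from disjoint collections of the families. The set on which the two intersections in Proposition 4.2 agree has the Baire property. By that proposition it is covered, up to a meager set, by countably many charts on which $T$ and the $S_W$ are smooth. On these charts $T\subset S_W$ everywhere, and typically $\sigma(x)\in T(x)$. Choose $x_0$ outside the exceptional meager sets of all these countably many pairs.

The spaces $T_i=\bigcap_{j\ge i}\bigcap_{W\in\mathcal W_j}S_W(x_0)$ increase with $i$, so they are constant from some $i_0$ on. Enlarge $\Lambda$ to a finite set $\Lambda_1$ whose spaces at $x_0$ intersect in $T_{i_0}$. Choose $\Lambda_2$ from later families with the same intersection. Then $x_0$ lies in one of the charts for this pair. Take $\tilde\sigma(x)=T(x)\sigma(x_0)$. ∎

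### 4.3 Connection to exposing vectors

A nonnegative smooth function cannot vanish to odd order. The following lemma is the form of this fact that survives for $\sigma$.

**Lemma 4.4.** *Let $W$ be a hyperplane in a subspace $W'\subset\mathbb X$. Suppose that for each $W$-flat $y$ there is $\phi_y\in\mathbb E$ such that $\langle\phi_y,\sigma(\cdot)\rangle$ is nonnegative with zero set $y$. Let $S=S_W$ be smooth on a chart $O$. Then for typical $x_0\in O$ there is $\phi\in\mathbb E$ such that $f(x)=S(x)\phi$ satisfies one of the following.*

1. *$f$ vanishes to order at least $2$ at $x_0$, and the quadratic Taylor form of $\langle f(\cdot),\sigma(x_0)\rangle$ is nonzero on $W'$.*
2. *The restriction of $f$ to $x_0+W'$ vanishes to order at least $4$ at $x_0$, and the quartic Taylor form of $\langle f(\cdot),\sigma(x_0)\rangle$ is nonzero on $W'$.*

*Proof.* Regard $S$ as a function on the open set $Y$ of flats meeting $O$. Let $Y^*$ be the comeager set where (4.1) holds. For $y\in Y^*$, the space $S(y)$ is spanned by values of $\sigma$ on $y$. Hence
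$$S(y)\phi_y=0,\qquad S(y)\phi_{y'}\ne0\quad(y'\ne y).\tag{4.5}$$

*Claim.* Let $Y'$ be a ball or an open segment in $Y$, and let $i$ be odd. Suppose that a typical $y\in Y'$ lies in $Y^*$, and that the restriction of $S(\cdot)\phi_y$ to $Y'$ vanishes to order at least $i$ at $y$. Then typically it vanishes to order at least $i+1$.

To see this, let $y$ be typical and let $\eta$ be a direction of $Y'$. By (B3), there are points $y_j=y+t_j\eta_j$ satisfying the hypothesis, with $\phi_{y_j}\to\phi_y$. Taylor's formula at $y_j$ gives
$$t_j^{-i}S(y)\phi_{y_j}\longrightarrow-\tfrac1{i!}\,\partial_\eta^iS(y)\,\phi_y .$$
The limit lies in $S(y)$. It has nonnegative inner product with every value of $\sigma$ lying in $S(y)$, and these values span $S(y)$. It also changes sign with $\eta$. So it is zero, which proves the claim.

Let $e$ span $W'/W$, and define
$$N(y)=\{\phi:\ S(y)\phi=0,\ \partial_\eta S(y)\phi=0\ \text{for all }\eta\},\qquad J_i(y)=\{\phi:\ \partial_e^lS(y)\phi=0\ \text{for }0\le l<i\}.$$
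On an open dense set $Y_0$, the spaces $N,J_3,J_4,J_5$ have locally constant dimension and so are smooth bundles. Let $Y_1\subset Y_0$ be the open set where $N\not\subset J_3$ or $J_4\ne J_5$.

Suppose that $Y_0\setminus Y_1$ contains a ball. By (4.5) and the claim with $i=1$, typically $\phi_y\in N(y)\subset J_3(y)$ on this ball. By (B2), there is a segment parallel to $e$ whose typical point lies in $Y^*$ and has this property. The claim with $i=3$ gives $\phi_y\in J_4(y)$ for typical $y$ on the segment.

For a smooth section $\psi$ of $J_5$, differentiating $\partial_e^lS\,\psi=0$ for $l\le3$ shows that $\partial_e\psi\in J_4=J_5$. So $J_4$ is constant along the segment. Then $S(y')\phi_y=0$ for all $y'$ on the segment, contradicting (4.5). Hence $Y_1$ is dense.

Near each point of $Y_1$ there is either a smooth section $\psi$ of $N$ with $\lambda=\partial_e^2S\,\psi\ne0$, or a smooth section $\psi$ of $J_4$ with $\lambda=\partial_e^4S\,\psi\ne0$. The vector $\lambda(y)$ lies in $S(y)$, since it is the first nonzero derivative along $e$ of a section of $S$. By (4.1) and (B2), $\langle\lambda(x_0+W),\sigma(x_0)\rangle\ne0$ for typical $x_0$. Take $\phi=\psi(x_0+W)$. ∎

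## 5 Bounding facially exposed lifts from below

### 5.1 The cone and its faces

Let $r\ge2$ be even and put $c=2r$. Let $\mathbb X$ be the space of $c\times(2r+1)$ matrices
$$x=[\,z\ \ P\ \ R\,],\qquad z\in\mathbb R^c,\quad P,R\in\mathbb R^{c\times r}.$$
Define
$$\Phi(x)=zz^T-PR^T-RP^T,\qquad \nu(\tau,x)=\big(\tau^2,\ \tau x,\ x^Tx,\ \Phi(x)\big).$$
Let $\mathcal C_c$ be the cone generated by all $\nu(\tau,x)$ with $\tau\in\mathbb R$ and $x\in\mathbb X$.

Since $\nu$ is quadratic, $\mathcal C_c$ is a linear image of a positive semidefinite cone. The trace $\tau^2+\|x\|^2$ is a linear function of $\nu$, so $\mathcal C_c$ is closed and pointed. Its dimension $n$ satisfies
$$c(c+1)\le n\le1+c(c+1)+\binom{c+2}2+\binom{c+1}2=2c^2+3c+2.\tag{5.1}$$

Let $\Theta$ be the set of pairs $\theta=(\alpha,\Gamma)\in\mathbb R^r\times\mathbb R^{r\times r}$ with $\Gamma+\Gamma^T=\alpha\alpha^T$. We identify it with a vector space, using $\alpha$ and the skew part of $\Gamma$ as coordinates. For $\theta\in\Theta$ and $0\ne\beta\in\mathbb R^c$, put
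$$u_\theta(x)=R+z\alpha^T+P\Gamma,\qquad w_\theta(x)=z+P\alpha,\qquad v_{\theta,\beta}=\beta^Tw_\theta,$$
$$W'_\theta=\ker u_\theta,\qquad W_{\theta,\beta}=W'_\theta\cap\ker v_{\theta,\beta}.$$
The map $w_\theta$ sends $W'_\theta$ onto $\mathbb R^c$, so $W_{\theta,\beta}$ is a hyperplane in $W'_\theta$. Expanding and using $\Gamma+\Gamma^T=\alpha\alpha^T$ gives
$$\Phi=w_\theta w_\theta^T-Pu_\theta^T-u_\theta P^T.\tag{5.2}$$

**Lemma 5.1.** *For each $W_{\theta,\beta}$-flat $y$ there is a face $F$ of $\mathcal C_c$, of singularity degree at most $2$, such that $\nu(1,x)\in F$ if and only if $x\in y$.*

*Proof.* Fix $x_0\in y$ and put $\bar x=x-\tau x_0$. Both $\bar x^T\bar x$ and $\Phi(\bar x)$ are linear functions of $\nu(\tau,x)$. Since $u_\theta$ is right multiplication by a fixed matrix, so are
$$\ell_1=\|u_\theta(\bar x)\|^2,\qquad \ell_2=\beta^T\Phi(\bar x)\beta .$$
The functional $\ell_1$ exposes the face generated by the points with $u_\theta(\bar x)=0$. At these points $\ell_2=v_{\theta,\beta}(\bar x)^2$, by (5.2). So $\ell_2$ exposes the required face inside it. ∎

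**Lemma 5.2.** *For each $\theta'\in\Theta$ there is an open dense set of $\theta\in\Theta$ such that $W_{\theta,\beta}+W_{\theta',\beta'}=\mathbb X$ for all linearly independent $\beta,\beta'$.*

*Proof.* Require that $\Delta=\Gamma-\Gamma'$ be invertible, and that $\zeta=\Delta^{-T}(\alpha-\alpha')$ satisfy $\alpha^T\zeta\ne1$ and $\alpha'^T\zeta\ne1$. These conditions are Zariski open in $\theta$. They hold when $\alpha=\alpha'$ and $\Delta$ is an invertible skew matrix, which exists because $r$ is even.

A functional vanishing on both subspaces can be written as
$$\langle M,u_\theta\rangle+\kappa v_{\theta,\beta}=\langle M',u_{\theta'}\rangle+\kappa'v_{\theta',\beta'}.$$
Comparing the coefficients of $R$, $z$ and $P$ gives
$$M=M',\qquad M(\alpha-\alpha')=\kappa'\beta'-\kappa\beta,\qquad M\Delta^T=\kappa'\beta'\alpha'^T-\kappa\beta\alpha^T.$$
Multiply the last equation by $\zeta$ and subtract it from the second. This gives $\kappa(1-\alpha^T\zeta)\beta=\kappa'(1-\alpha'^T\zeta)\beta'$. Hence $\kappa=\kappa'=0$, and then $M=0$. ∎

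### 5.2 The quadratic lower bound

**Lemma 5.3.** *Let $Q$ be a linear space of quadratic forms on $\mathbb X$. Suppose that, for a dense set of pairs $(\theta,\beta)$, it contains a form that factors through $\mathbb X/W_{\theta,\beta}$ and is nonzero on $W'_\theta$. Then*
$$\dim Q\ge\binom{c+1}2\binom{r+2}2.$$

*Proof.* After scaling, such a form is
$$q_{\theta,\beta}=v_{\theta,\beta}^2+v_{\theta,\beta}\,\lambda(u_\theta)+\mu(u_\theta),$$
with $\lambda$ linear and $\mu$ quadratic. The pairs for which $Q$ contains a form of this shape make up a dense semialgebraic set, which therefore has interior. Imposing an upper bound on $\|\lambda\|+\|\mu\|$ gives a closed set of pairs. By Baire's theorem, we may thus choose $\lambda$ and $\mu$ bounded on a neighborhood of some $(\theta_0,\beta_0)$.

Use the coordinates $(z',P,R')=(w_{\theta_0},P,u_{\theta_0})$ on $\mathbb X$. For $a\in\mathbb R^r$, put
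$$\theta_\varepsilon=\big(\alpha_0+\varepsilon a,\ \ \Gamma_0+\varepsilon\alpha_0a^T+\tfrac{\varepsilon^2}2aa^T\big)\in\Theta.$$
Then
$$w_{\theta_\varepsilon}=z'+\varepsilon Pa,\qquad u_{\theta_\varepsilon}=R'+\varepsilon z'a^T+\tfrac{\varepsilon^2}2Paa^T.$$
Let $D_\varepsilon(z',P,R')=(z',P/\varepsilon,\varepsilon R')$. This invertible map does not depend on $a$, and $u_{\theta_\varepsilon}\circ D_\varepsilon=O(\varepsilon)$. For $\beta$ near $\beta_0$ it follows that
$$q_{\theta_\varepsilon,\beta}\circ D_\varepsilon\longrightarrow\big(\beta^T(z'+Pa)\big)^2\qquad(\varepsilon\to0).$$

Up to the order of the coordinates $(z',P)$, the limit has matrix $\beta\beta^T\otimes\bar a\bar a^T$, where $\bar a=(1,a)$. These matrices span a space of dimension $\binom{c+1}2\binom{r+2}2$. Choose a basis among them. For small $\varepsilon$, the corresponding forms in $Q\circ D_\varepsilon$ are still linearly independent. ∎

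**Theorem 5.4.** *Let $n=\dim\mathcal C_c$. Every closed facially exposed lift $\mathcal K$ of $\mathcal C_c$ satisfies*
$$\dim\mathcal K\ \ge\ \binom{c+3}4\ \ge\ \frac{n^2}{96}.$$

*Proof.* The second inequality follows from (5.1), since $n\le2(c^2+3c)$ and $\binom{c+3}4\ge(c^2+3c)^2/24$. For the first, suppose that $\dim\mathbb E<\binom{c+3}4$.

Let $\sigma(x)$ be the point of least norm in $\mathcal K\cap\mathcal M^{-1}(\nu(1,x))$. It is the limit, as $j\to\infty$, of the minimizers of $|X|^2+j|\mathcal M(X)-\nu(1,x)|^2$ over $\mathcal K$. These depend continuously on $x$, so $\sigma$ is Borel.

For a flat $y$ and its face $F$ from Lemma 5.1, let $\phi_y$ expose $\hat F$. Then $\langle\phi_y,\sigma(\cdot)\rangle$ is nonnegative with zero set $y$. So the hypothesis on exposing vectors in Lemma 4.4 holds for every pair $W_{\theta,\beta}\subset W'_\theta$.

Choose a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta$, with each term satisfying the conclusion of Lemma 5.2 for all earlier terms. Choose disjoint countable dense sets $\mathcal B_i\subset\mathbb R^c$ whose union consists of pairwise independent vectors. The families $\mathcal W_i=\{W_{\theta_i,\beta}:\beta\in\mathcal B_i\}$ satisfy the hypothesis of Corollary 4.3.

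Fix a typical $x_0$ and its index $i_0$. For each of our countably many subspaces, countably many charts cover the set where $S_W$ is smooth. We may therefore assume that the conclusion of Lemma 4.4 holds at $x_0$ for every pair $(\theta_i,\beta)$ with $i\ge i_0$ and $\beta\in\mathcal B_i$. Assign each pair type 1 or type 2 accordingly, together with its vector $\phi$ and its quadratic or quartic form.

Given finitely many pairs, take $\tilde\sigma$ from Corollary 4.3. For each of them,
$$\langle\phi,\tilde\sigma(x)\rangle=\langle S_W(x)\phi,\tilde\sigma(x)\rangle,\qquad\tilde\sigma(x_0)=\sigma(x_0).$$
So the form of a type 1 pair is the quadratic Taylor form of $\langle\phi,\tilde\sigma\rangle$ at $x_0$. The form of a type 2 pair is its quartic Taylor form restricted to $W'_{\theta_i}$. Both depend linearly on $\phi\in\mathbb E$. Since the finite set was arbitrary, we conclude:

- the forms of all type 1 pairs span a space $Q$ with $\dim Q\le\dim\mathbb E$;
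- for each fixed $i$, the forms of the type 2 pairs $(\theta_i,\beta)$ span a space of dimension at most $\dim\mathbb E$.

The map $S_W$ is constant on $W$-flats, so each form is invariant under its subspace $W$. In particular, the form of a type 2 pair is a nonzero multiple of $(\beta^Tw_{\theta_i})^4$. The quartic forms on $\mathbb R^c$ have dimension $\binom{c+3}4>\dim\mathbb E$, so these fourth powers do not span them. Hence, for each $i$, the vectors $\beta$ of type 2 lie in the zero set of a nonzero quartic polynomial, which is nowhere dense.

The pairs of type 1 are therefore dense in $\Theta\times\mathbb R^c$. Lemma 5.3 gives
$$\dim\mathbb E\ \ge\ \binom{c+1}2\frac{(c+2)(c+4)}8\ \ge\ \binom{c+1}2\frac{(c+2)(c+3)}{12}=\binom{c+3}4,$$
a contradiction. ∎

**Corollary 5.5.** *Let $\Xi(n)$ be the least integer such that every closed pointed semialgebraic cone of dimension at most $n$ has a closed facially exposed lift of dimension at most $\Xi(n)$. Then*
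$$\Big(\frac1{96}-o(1)\Big)n^2\le\Xi(n)\le\binom{n+1}2+1 .$$

*Proof.* Apply Theorem 5.4 with $c$ the largest multiple of $4$ satisfying $2c^2+3c+2\le n$. The upper bound is Proposition 3.5. ∎

## 6 Bounding nice lifts of sums of squares

In a nice lift we can prescribe an exposing vector on a face. This removes the quartic alternative of Lemma 4.4 and leads to exact bounds.

Let $\mathcal P$ be the space of real polynomials of degree at most $d\ge1$ in $m$ variables, and put $N=\dim\mathcal P=\binom{m+d}d$. Let $\Sigma$ be the cone of sums of squares of elements of $\mathcal P$. Gram matrices give a nice lift of $\Sigma$ of dimension $\binom{N+1}2$.

**Theorem 6.1.** *If $m\ge2$, then every nice semialgebraic lift of $\Sigma$ has dimension at least $\binom{N+1}2$.*

*Proof.* Choose a semialgebraic map $\sigma:\mathcal P\to\mathcal K$ with $\mathcal M(\sigma(p))=p^2$. It is $C^2$ on an open dense set. Since $m\ge2$, this set contains an irreducible polynomial $p_0$ of degree $d$ with a nonsingular real zero.

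Near that zero, the real zero set of $p_0$ contains an analytic copy of $\mathbb R^{m-1}$. Any polynomial vanishing on this piece is divisible by $p_0$. So there are finitely many points of the piece at which only the scalar multiples of $p_0$ in $\mathcal P$ all vanish. Let $\gamma$ be an analytic curve in the piece, parametrized by $\mathbb R$ and passing through these points. Then $p\mapsto p\circ\gamma$ has kernel $\mathbb Rp_0$.

For $\phi\in\mathbb E$, put $g_\phi=\langle\phi,\sigma(\cdot)\rangle$. If $\phi=\mathcal M^*\ell$, then the differential of $g_\phi$ at $p_0$ is $p\mapsto2\ell(p_0p)$. So the map $\phi\mapsto dg_\phi(p_0)$ has rank $N$. It suffices to show that the quadratic Taylor forms of those $g_\phi$ with $dg_\phi(p_0)=0$ include all quadratic forms on $\mathcal P/\mathbb Rp_0$. Indeed, this gives
$$\dim\mathbb E\ge N+\binom N2=\binom{N+1}2.$$

Fix $a\in\mathbb R$ and $k\ge0$. Let $u_i(p)$ be the coefficient of $(t-a)^i$ in $p(\gamma(t))$. The polynomials $f\in\Sigma$ for which $f\circ\gamma$ vanishes to order at least $2k$ at $a$ form a face $F$. The coefficient $\ell(f)$ of $(t-a)^{2k}$ in $f\circ\gamma$ is nonnegative on $F$.

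By niceness, some $\phi\in\mathcal K^*$ agrees with $\mathcal M^*\ell$ on $\hat F$. Then $g_\phi\ge0$, and $g_\phi=u_k^2$ on the subspace $u_0=\dots=u_{k-1}=0$. In particular $g_\phi$ has a minimum at $p_0$. Its quadratic Taylor form $q_{a,k}$ is positive semidefinite and equals $u_k^2$ on that subspace. Hence it depends only on $u_0,\dots,u_k$, and
$$q_{a,k}=u_k^2+\sum_{i<k,\ j\le k}c_{ij}u_iu_j.\tag{6.1}$$

Suppose that a nonzero linear functional on the quadratic forms on $\mathcal P/\mathbb Rp_0$ annihilates all $q_{a,k}$. Write it as $q\mapsto\sum_l\epsilon_lq(p_l)$, with $\epsilon_l=\pm1$ and the $p_l$ independent modulo $p_0$. The function
$$B(s,t)=\sum_l\epsilon_l\,p_l(\gamma(s))\,p_l(\gamma(t))$$
is nonzero, analytic and symmetric. So $B=(s-t)^{2k}B_1$ for some $k$ and some analytic $B_1$, with $B_1(a,a)\ne0$ for some $a$.

The functional sends $u_iu_j$ to the coefficient of $(s-a)^i(t-a)^j$ in $B$, which is zero when $i+j<2k$. By (6.1), it sends $q_{a,k}$ to $(-1)^k\binom{2k}kB_1(a,a)\ne0$. This is a contradiction. ∎

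**Corollary 6.2.** *Let $m\ge2$, and suppose that*
$$\Sigma=\{f:\ A_0+\mathcal A(f)+\mathcal B(y)\succeq0\ \text{ for some }y\in\mathbb R^k\},$$
*where $f$ ranges over the polynomials of degree at most $2d$, the maps $\mathcal A,\mathcal B$ are linear, and the matrices have any size. Then*
$$k\ge\binom{N+1}2-\binom{m+2d}m.$$
*The Gram matrix representation attains this bound.*

*Proof.* The cone $\{(\tau,f,y):\tau\ge0,\ \tau A_0+\mathcal A(f)+\mathcal B(y)\succeq0\}$ is nice and semialgebraic. It projects onto $\Sigma$, because $\Sigma$ is a closed cone. In the preceding proof, choose $\sigma$ with values in $\tau=1$. The functional $\tau$ then has zero differential and zero quadratic Taylor form. So this cone has dimension at least $\binom{N+1}2+1$, while its dimension is at most $1+\binom{m+2d}m+k$. ∎

For example, the cone of nonnegative quartics in two variables equals $\Sigma$ by Hilbert's theorem, and it needs exactly six extra variables.

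## 7 Conclusion

We asked how many dimensions separate a cone from the facially exposed cones that map onto it. The singularity degree of its faces gives a lower bound that is linear in the dimension and sharp as a function of the singularity degree. For semialgebraic cones the true worst case is quadratic. The quadratic cost comes from the way many faces of singularity degree at most two intersect, and non-smooth lifts cannot avoid it.

Several questions remain open. The constant in Corollary 5.5 lies between $1/96$ and $1/2$. We have not proved Theorem 6.1 for lifts that are only facially exposed, and its proof does not apply to univariate polynomials. It would also be interesting to find the smallest lifts of the cones of completable partial distance matrices studied in [4, 18], and to compare the number of extra variables with the minimum fill-in of the graph.
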